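# The Exact Value of Feedback in Many-Parameter Tomography with Fidelity Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hay and Sharon designed a fixed batch of fidelity probes by minimizing a linearized task variance. We determine how far the true Bayes risk can be lowered by arbitrary probes, arbitrary estimators, and feedback, as the number $d$ of parameters tends to infinity. The prior is uniform on a ball of fixed radius $R$, the budget is $B\sim\beta d^2$ copies, and the task is a quadratic form whose eigenspaces have dimension proportional to $d$. The state family must have real, asymptotically Gaussian overlaps. We prove this property for ground states of real finite-range spin chains with a uniform gap and a uniformly nondegenerate metric. For every number of feedback rounds, finite or unlimited, we compute the limiting risk exactly and show that any smaller loss has vanishing probability. Under direct readout, the best fixed batch attains the Hay–Sharon surrogate with its per-shot information $4$ replaced by $4e^{-R^2}$. Feedback saves at most a factor $e^{R^2}$ in copies, and this factor is sharp. With unlimited feedback, full-state squared error $\varepsilon<R^2$ has a sharp threshold at $\frac{d^2}{4}\int_\varepsilon^{R^2}e^x x^{-2}\,dx$ copies. For a projector task with $R^2\le2$ and unlimited feedback, the optimal allocation measures task-null directions exactly when $\beta>e^{R^2}/(4R^4)$.

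## 1. Introduction

A fidelity probe compares one copy of an unknown pure state with a chosen reference state and returns one bit. Hay and Sharon [1] study how to choose such probes when a parametric family, a design centre, and a task are known. They tilt the centre along the eigendirections of the task and choose shot counts $n_j$ to minimize
$$
\sum_j\frac{\lambda_j}{\alpha_j+\nu n_j}.\tag{1.1}
$$
Here $\lambda_j$ are task weights, $\alpha_j$ are prior precisions, and $\nu=4$ for direct readout. They observe that feedback cannot improve (1.1) over their probe library, and that this observation does not carry over to the Bayes risk. We ask how much can be gained in the Bayes risk itself.

We answer this for many-body families with $d\to\infty$ parameters, a fixed localization radius $R$, and $B\sim\beta d^2$ copies. On this scale the data and the prior have comparable precision. The hypotheses on the family and the task are given in Subsection 2.1. Under direct readout, a shot taken when the state has been located to squared distance $x$ is worth
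$$
\nu(x)=4e^{-x}
$$
units of precision. The experimenter may distribute these units among directions at will, and feedback helps only by lowering $x$. Theorem 5.5 shows that this accounting gives the exact limiting risk for every number of rounds. Its lower bound allows every probe in the Hilbert space, however entangled. It also covers the swap test and all other increasing affine readouts.

The distance $x$ includes the directions that the task ignores. Uncertainty in those directions weakens every probe, so with enough copies it pays to measure them. The surrogate (1.1) never does so.

The main difficulty is the lower bound. A probe equal to the current estimate has Fisher information of trace $4xe^{-x}/(1-e^{-x})$, which exceeds $\nu(x)$. It reveals only the distance to the truth, yet the trace form of the van Trees inequality [8] counts all of its information. Moreover, $x$ depends on earlier outcomes, so a bound in expectation cannot simply be iterated. We show that every batch has a short list of effective centres. We then prove an information inequality that discards the information about distances to those centres and holds with probability tending to one.

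Paired probes and recentring come from self-guided tomography [2, 3]. With the same access, Lumbreras, Terekhov, and Tomamichel [4, 5] obtain polylogarithmic regret in fixed dimension, and Lattimore and Hao [6] determine rates for the related bandit phase retrieval problem up to logarithms. Two-stage protocols give sharp constants when $B\to\infty$ at fixed dimension [7], where locating the state costs a negligible part of the budget. We know of no earlier sharp constants for fidelity probes when that cost is of leading order. Our proof builds on the entropic Bayesian Cramér–Rao bounds of Efroimovich and of Aras et al. (see [9]), on the entropy power inequality [10], and on the change-of-measure approach to strong converses [11]. Barycentres of nearly equidistant points serve as centres in spin-glass theory [12]. Gaussian limits of overlaps are familiar from quantum local asymptotic normality [13], and we derive the version we need by quasi-adiabatic continuation [14].

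Our contributions, all within the setting of Subsection 2.1, are the following.

1. We compute the limiting Bayes risk for every number of feedback rounds, with a strong converse, and attain it with paired geodesic probes.
2. We show that these probes, with the allocation of [1] and a corrected value of $\nu$, are asymptotically optimal among all fixed batches, and we find the largest possible gain from feedback.
3. For projector tasks under direct readout and $R^2\le2$, we locate the budget at which task-null directions become worth measuring.
4. We verify the hypotheses for real gapped spin chains with a nondegenerate metric, including a weakly coupled transverse-field Ising chain.

## 2. Many-Parameter Families and Fidelity Probes

The local metric describes the state only near the design centre. This section describes the family at distances of order one and defines the value of a shot at such distances.

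### 2.1. Overlap and task geometry

We consider a sequence of models indexed by $d$. Limits are taken as $d\to\infty$, and $C$ denotes constants independent of $d$. A model is a measurable map $b\mapsto\psi(b)$ from $\mathbb R^d$ to unit vectors. Its coordinates are orthonormal for the Fubini–Study metric at the design centre $b=0$. Put
$$
k(b,b')=\langle\psi(b),\psi(b')\rangle,\qquad k_0(b,b')=e^{-|b-b'|^2/2}.
$$
A displacement of length one is weak at each site if it is spread over many sites. We measure its local strength by $\|b\|_*=\|Mb\|_\infty$, where $M$ is a $d\times d$ matrix with $\|M\|\le C$.

**Assumption 2.1 (Gaussian overlaps).**

(a) For some fixed $\eta_0>0$, the map $\psi$ is $C^3$ on $\{\|b\|_*<\eta_0\}$. On that set $k$ is real, and the first three derivatives of $\psi$ have norm at most $C$ as multilinear maps.

(b) For every fixed $R'$ and every sequence $\eta_d\to0$,
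$$
|k-k_0|+|\nabla_b(k-k_0)|+\|\nabla_b\nabla_{b'}^{T}(k-k_0)\|_{\rm op}\to0
$$
uniformly over $|b|,|b'|\le R'$ with $\|b\|_*,\|b'\|_*\le\eta_d$.

As in the experiments of [1], the truth $b$ is uniform on $\{|b|\le R\}$. The radius $R>0$ is fixed, and we write $\alpha=R^{-2}$. Unit linear functionals of $b$ are sub-Gaussian with scale $O(d^{-1/2})$. Hence the convex set
$$
\Omega=\{|b|\le R,\ \|b\|_*\le d^{-1/3}\}
$$
has prior probability tending to one.

The task loss is
$$
\mathcal L(\hat b,b)=\sum_{\ell=1}^L\lambda_\ell\,|P_\ell(\hat b-b)|^2 .
$$
Here $L$ and $\lambda_\ell\ge0$ are fixed, the $P_\ell$ are orthogonal projectors summing to $I$, and $\operatorname{rank}P_\ell/d\to\omega_\ell>0$. Full-state tomography is the case $L=1$, $\lambda_1=1$. From Subsection 2.3 onward, Assumption 2.1 and these conventions are in force.

### 2.2. Gapped spin chains

The benchmark of [1] is a ground state with unknown local couplings. The next result shows that long chains of this type share one limiting overlap, provided that their gap and metric stay bounded below.

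**Proposition 2.2 (Overlaps of gapped ground states).** *Let $H(\theta)=H_0+\sum_{j\le d}\theta_jV_j$ act on a finite spin chain. Suppose that the following hold with positive constants independent of $d$.*

- *The terms of $H_0$ and the $V_j$ are real symmetric in a product basis and have bounded norm and range. Each site has bounded dimension and meets boundedly many terms.*
- *For $\|\theta\|_\infty\le\theta_*$, the ground state is unique and has gap at least $\gamma_0$.*
- *The Fubini–Study metric at $\theta=0$ satisfies $G\succeq g_0I$.*

*Then the ground states satisfy Assumption 2.1 with $b=G^{1/2}\theta$ and $M=G^{-1/2}$.*

*Proof.* We use two standard bounds for operators $O,O'$ of norm one whose supports $S,S'$ are at distance $r$ [15, 16]. The Lieb–Robinson bound is $\|[e^{itH}Oe^{-itH},O']\|\le C|S|e^{C|t|-r/C}$. Exponential clustering bounds their covariance in a unique gapped ground state by $C|S||S'|e^{-r/C}$. Choose $\psi(\theta)$ real and smooth on the cube, and write $\langle\cdot\rangle_\theta$ for its expectation.

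*Derivatives.* Fix $\|\theta\|_\infty<s_0:=\theta_*/2$ and a unit vector $v$. Let $V=\sum_jv_j(V_j-\langle V_j\rangle_\theta)$, and let $H'$ be $H(\theta)$ minus its ground energy. The ground energy $e(s)$ of $H'+sV$ has $e(0)=e'(0)=0$. For $|s|\le s_0$, second-order perturbation theory and clustering give
$$
e''(s)\ge-2\operatorname{Var}_{\theta+sv}(V)/\gamma_0\ge-C .
$$
Thus $H'\pm s_0V\succeq-C$, and so $\|(H'+1)^{-1/2}V(H'+1)^{-1/2}\|\le C$. On the circle $|z|=\gamma_0/2$, the coefficient of $s^n$ in the expansion of $(z-H'-sV)^{-1}$ therefore has norm at most $C^{n+1}$. Hence the ground projector $\Pi(s)$ is holomorphic and bounded on a disc of fixed radius. For small real $s$ we have $\psi(\theta+sv)=\Pi(s)\psi/\langle\psi,\Pi(s)\psi\rangle^{1/2}$ with $\psi=\psi(\theta)$. Cauchy's estimates and polarization prove (a).

*Annihilation operators.* Let $\chi$ be real and smooth, zero below $\gamma_0/2$, and one above $\gamma_0$. Write $-\chi(u)/u=\int f(t)e^{itu}dt$. The left side and all its derivatives are square integrable, so $|f|$ has finite moments of every order. Define
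$$
A_j(\theta)^*=\int f(t)\,e^{itH(\theta)}V_je^{-itH(\theta)}dt,\qquad A_v=\sum_jv_jA_j .
$$
Evaluating in the eigenbasis of $H(\theta)$ gives
$$
A_j(\theta)\psi(\theta)=0,\qquad A_j(\theta)^*\psi(\theta)=\partial_j\psi(\theta).
$$
By the Lieb–Robinson bound, for every $p$ the operator $A_j(\theta)$ is within $O(r^{-p})$ of one supported within distance $r$ of $V_j$. Consequently, commutator norms and ground-state covariances between $A_j$ or $A_j^*$ and $A_l$ or $A_l^*$, at any parameters in the cube, are $O((1+r_{jl})^{-2})$. Here $r_{jl}$ is the distance between $V_j$ and $V_l$. By the Schur test, a matrix with this decay whose entries are uniformly $o(1)$ has norm $o(1)$.

From now on all parameters have bounded Euclidean norm and sup norm at most $\eta=\eta_d$. Duhamel's formula and the Lieb–Robinson bound show that $e^{itH}V_je^{-itH}$ changes by $O(\eta(1+t^2))$ between two such parameters. Hence $\|A_j(\theta)-A_j(\theta')\|=O(\eta)$. Also,
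$$
\partial_l\langle O\rangle_\theta=\langle[A_l(\theta),O]+[O,A_l(\theta)^*]\rangle_\theta .\tag{2.1}
$$
If $O$ is a commutator of two of these operators, the norms of the commutators in (2.1) have a bounded sum over $l$. Then $\langle O\rangle_\theta=\langle O\rangle_0+O(\eta)$. Comparing with the values at zero yields
$$
\langle[A_j(\theta),A_l(\theta')^*]\rangle_{\theta''}=G_{jl}+O(\eta),\qquad
\langle[A_j(\theta),A_l(\theta')]\rangle_{\theta''}=O(\eta).\tag{2.2}
$$

Let $u=\theta'-\theta$. We claim that, uniformly over bounded $v$,
$$
A_v(\theta)\psi(\theta')=(v^TGu)\,\psi(\theta')+o(1).\tag{2.3}
$$
The left side equals $\sum_jv_j(A_j(\theta)-A_j(\theta'))\psi(\theta')$. Its component orthogonal to $\psi(\theta')$ is $o(1)$, by the Schur test for the covariance matrix of these differences. Its component along $\psi(\theta')$ is $\langle A_v(\theta)\rangle_{\theta'}$. Integrating (2.1) from $\theta$ to $\theta'$, and using (2.2) and the Schur test, evaluates this as $v^TGu+o(1)$.

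*Overlaps.* Let $O$ be the identity or a commutator as above, and put $y(s)=\langle\psi(\theta),O\psi(\theta+su)\rangle$. Differentiate and commute $A_u(\theta+su)^*$ to the left of $O$, at a cost of $O(\eta)$. Then (2.3) gives $y'(s)=-s(u^TGu)y(s)+o(1)$. Therefore
$$
\langle\psi(\theta),O\psi(\theta')\rangle=k_0\langle O\rangle_\theta+o(1),\qquad k_0=e^{-u^TGu/2}.\tag{2.4}
$$
Taking $O=I$ gives $k=k_0+o(1)$. Equation (2.3) then gives $\langle\partial_v\psi(\theta),\psi(\theta')\rangle=k_0\,v^TGu+o(1)$. Finally,
$$
\begin{aligned}
\langle\partial_v\psi(\theta),\partial_{v'}\psi(\theta')\rangle
&=\langle\psi(\theta),[A_v(\theta),A_{v'}(\theta')^*]\psi(\theta')\rangle+\langle A_{v'}(\theta')\psi(\theta),A_v(\theta)\psi(\theta')\rangle\\
&=k_0\{v^TGv'-(v^TGu)(v'^TGu)\}+o(1),
\end{aligned}
$$
by (2.2)–(2.4) and the Schur test. These are the derivatives of $k_0$. Since $G\succeq g_0I$, the errors remain uniform in the coordinates $b$, which proves (b). ∎

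**Remark 2.3 (An Ising example).** Take $H(\theta)=-J\sum_i Z_iZ_{i+1}-\sum_i X_i+\sum_i\theta_iZ_i$, with $|J|<1/2$ and $\theta_*$ sufficiently small constants. A sufficiently weak finite-range perturbation of independent gapped spins has a unique ground state and a uniform gap [17], so only the metric needs checking. At $\theta=0$, resetting spin $i$ to $|+\rangle$ cannot lower the energy, which gives $\langle X_i\rangle\ge1-2|J|$. Put $V=\sum_i v_iZ_i$ and $W=\sum_i v_iY_i$, and let $E$ be the ground energy. The identity $(V-\langle V\rangle)\psi=-(H-E)\partial_v\psi$ gives
$$
(1-2|J|)|v|^2\le\tfrac12|\langle[W,V]\rangle|\le\|[H,W]\psi\|\,\|\partial_v\psi\|\le C|v|\,\|\partial_v\psi\|.
$$
The last step uses $\langle[H,W]\rangle=0$ and clustering. Thus $G\succeq g_0I$.

### 2.3. The value of a shot at finite distance

A probe is any complex unit vector $\phi$. Its amplitude is $a=\langle\phi,\psi(b)\rangle$, and its fidelity is $F=|a|^2$. A shot succeeds with probability
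$$
h(F)=h_0+h_1F,\qquad h_0\ge0,\quad h_1>0,\quad h_0+h_1\le1,
$$
where $h$ is known and fixed. Direct readout has $h(F)=F$, and the swap test has $h(F)=(1+F)/2$.

**Definition 2.4 (Usable information per shot).** For $0\le F<1$ and $x\ge0$, let
$$
\kappa(F)=\frac{4h_1^2F}{h(F)\{1-h(F)\}},\qquad
\nu(x)=\sup_{0\le F<e^{-x}}\kappa(F)\,(e^{-x}-F),\tag{2.5}
$$
with $\kappa(0)$ defined by continuity.

The function $\nu$ is positive, continuous, and nonincreasing. It is at most $4$, because $h(F)\ge h_1F$ and $1-h(F)\ge h_1(1-F)$. For $x>0$, the supremum is attained at $F=0$ for direct readout and at $F=e^{-x}/(1+\sqrt{1-e^{-2x}})$ for the swap test. Thus
$$
\nu_{\rm direct}(x)=4e^{-x},\qquad \nu_{\rm swap}(x)=2-2\sqrt{1-e^{-2x}} .
$$

## 3. Experimental Design with Feedback

We now state the unrestricted design problem and a deterministic allocation problem in $L$ precision variables. Sections 4 and 5 prove that they have the same limiting value.

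### 3.1. Design objective

**Definition 3.1 (Protocols and Bayes risk).** A protocol with $T$ feedback rounds spends $B$ shots in $T+1$ batches. The size and probes of each batch may depend on a random seed and on the outcomes of earlier batches. For $T=\infty$, each probe may depend on all earlier outcomes. The Bayes risk $\mathfrak R_T$ is the infimum of $\mathbb E\,\mathcal L(\hat b,b)$ over all such protocols and all estimators $\hat b$.

Throughout, $B/d^2\to\beta\in(0,\infty)$.

### 3.2. The limiting allocation problem

A precision profile is a vector $\tau\in[\alpha,\infty)^L$. It represents squared error $\omega_\ell/\tau_\ell$ in block $\ell$. Its mean precision and total squared error are
$$
\bar\tau=\sum_\ell\omega_\ell\tau_\ell,\qquad x(\tau)=\sum_\ell\frac{\omega_\ell}{\tau_\ell}.
$$

**Definition 3.2 (Cost of a profile).** For finite $T$, let
$$
\mathcal C_T(\tau)=\min\sum_{j=0}^{T}\frac{\bar\tau^{\,j+1}-\bar\tau^{\,j}}{\nu(x(\tau^j))},\tag{3.1}
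$$
where the minimum is over coordinatewise chains $\alpha\mathbf 1=\tau^0\le\tau^1\le\dots\le\tau^{T+1}=\tau$. Let $\mathcal C_\infty=\inf_T\mathcal C_T$, and for $T\le\infty$ put
$$
\Psi_T(\beta)=\min\Big\{\sum_\ell\frac{\omega_\ell\lambda_\ell}{\tau_\ell}:\ \mathcal C_T(\tau)\le\beta\Big\}.\tag{3.2}
$$

For a given final profile, the cheapest chain raises all precisions together and freezes each one when it reaches its target. Write $\tau\wedge s$ for the coordinatewise minimum of $\tau$ and a scalar $s$.

**Proposition 3.3 (Optimal order of measurement).** *The minimum in (3.1) is attained by a chain of the form $\tau^j=\tau\wedge s_j$, and*
$$
\mathcal C_\infty(\tau)=\int_\alpha^\infty\frac{\sum_\ell\omega_\ell\mathbf 1\{\tau_\ell>s\}}{\nu(x(\tau\wedge s))}\,ds .\tag{3.3}
$$
*For $T\le\infty$, the cost $\mathcal C_T$ is continuous, the minimum in (3.2) exists, and $\Psi_T$ is right-continuous. Moreover, $\Psi_T(\beta)\downarrow\Psi_\infty(\beta)$ as $T\to\infty$.*

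*Proof.* Given a chain, choose $s_j\in[\alpha,\max_\ell\tau_\ell]$ so that $\tau\wedge s_j$ and $\tau^j$ have the same mean. The $s_j$ are nondecreasing. Convexity of $1/u$ and the bound $\tau_\ell^j\le\tau_\ell$ give
$$
\frac1{\tau^j_\ell}\ge\frac1{\tau_\ell\wedge s_j}-\frac{\tau^j_\ell-\tau_\ell\wedge s_j}{s_j^2}.
$$
Averaging shows that $x(\tau\wedge s_j)\le x(\tau^j)$, so the new chain costs no more. Its cost is an upper Riemann–Stieltjes sum for (3.3), because $1/\nu(x(\tau\wedge s))$ is continuous and nonincreasing in $s$. This proves (3.3).

For finite $T$, the cost is locally a minimum of a jointly continuous function over a fixed compact set of levels $(s_j)$, so it is continuous. For $T=\infty$, continuity follows from (3.3). Since $\mathcal C_T(\tau)\ge(\bar\tau-\alpha)/4$, the sublevel sets are compact. This gives attainment and right-continuity.

Finally, let $\tau\ne\alpha\mathbf 1$ satisfy $\mathcal C_\infty(\tau)\le\beta$. For $\alpha\le s<\max_\ell\tau_\ell$ we have $\mathcal C_\infty(\tau\wedge s)<\beta$, so $\tau\wedge s$ is feasible for all large $T$. Letting $s\uparrow\max_\ell\tau_\ell$ proves the last claim. ∎

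**Remark 3.4 (The fixed batch).** For $T=0$, the constraint is $\bar\tau\le\alpha+\nu(R^2)\beta$. Substituting $\tau=(\alpha_j+\nu n_j)/d$ shows that $\Psi_0(\beta)$ is the limit of the minimum of (1.1), with the prior precision $\alpha_j=(d+2)/R^2$ of [1] and with $\nu=\nu(R^2)$.

## 4. Acquisition and Inference

We next realize the value $\Psi_T(\beta)$ with the geodesic probes of [1], used in opposite pairs. Fix an orthonormal basis $v_1,\dots,v_d$ adapted to the projectors $P_\ell$.

**Algorithm 4.1 (Recentred paired-probe design).**

*Input.* A chain $\tau^0\le\dots\le\tau^{T+1}$ of cost at most $\beta$, and a tolerance $\delta\in(0,1)$.

Start with centre $\mu=0$ and profile $\xi=\alpha\mathbf 1$. For $j=0,\dots,T$:

1. Put $x=x(\xi)$. Choose $\rho\in(0,\pi/2)$ so that $F=e^{-x}\cos^2\rho$ satisfies $\kappa(F)(e^{-x}-F)=(1-\delta)\nu(x)$.
2. Put $\beta_{j\ell}=\omega_\ell(\tau^{j+1}_\ell-\tau^j_\ell)/\nu(x(\tau^j))$. For each $v_i$ in block $\ell$, spend $N_\ell=\lfloor\beta_{j\ell}B/(2\beta\operatorname{rank}P_\ell)\rfloor$ shots on each of
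$$
\phi_i^\pm=\cos\rho\,\psi(\mu)\pm\sin\rho\,u_i,\qquad u_i=\frac{\partial_{v_i}\psi(\mu)}{\|\partial_{v_i}\psi(\mu)\|}.
$$
3. From the success frequencies form $\hat w=\sum_i\hat w_iv_i$, where $\hat w_i=(\hat p_i^+-\hat p_i^-)/(2h_1e^{-x}\sin2\rho)$. Set $\hat w_i=0$ in unmeasured blocks.
4. Put $\Delta_\ell=(1-\delta)\nu(x)\beta_{j\ell}/\omega_\ell$. Replace $\mu$ by $\mu+\sum_\ell\frac{\Delta_\ell}{\xi_\ell+\Delta_\ell}P_\ell\hat w$, and then replace $\xi$ by $\xi+\Delta$.

*Output.* The estimate $\hat b=\mu$. If a probe is ever undefined, or if $|\mu|>3R$ at the end, output $0$.

The angle in Step 1 exists by the intermediate value theorem. Each batch uses at most $2d$ settings.

**Proposition 4.2 (Risk of the paired-probe design).** *The loss of Algorithm 4.1 converges in probability and in mean to $\sum_\ell\omega_\ell\lambda_\ell/\xi_\ell$, where $\xi$ is the final profile. As $\delta\to0$, this profile tends to $\tau^{T+1}$. Consequently, $\limsup\mathfrak R_T\le\Psi_T(\beta)$ for every $T\le\infty$.*

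*Proof.* Write $w=b-\mu$. We show by induction over batches that, in probability,
$$
|P_\ell w|^2\to\omega_\ell/\xi_\ell,\qquad\|P_\ell w\|_*\to0\qquad\text{for every }\ell.
$$
Both statements hold initially under the prior. Assume them at the start of a batch, and condition on $b$ and $\mu$.

Since $k$ is real, $u_i\perp\psi(\mu)$, so the probes are unit vectors. Assumption 2.1(b) gives $k(\mu,b)\to e^{-x/2}$. It also shows that the vector $z$ with coordinates $z_i=\langle u_i,\psi(b)\rangle$ satisfies $|z-e^{-x/2}w|\to0$. The success probabilities obey
$$
p_i^+-p_i^-=2h_1\sin2\rho\;k(\mu,b)\,z_i .
$$
Hence, in a measured block, the mean of $P_\ell\hat w$ is within $o(1)$ of $P_\ell w$ in Euclidean norm, and therefore also in $\|\cdot\|_*$.

The noise in $P_\ell\hat w$ has independent coordinates that are sub-Gaussian with scale $O(d^{-1/2})$. So its $\|\cdot\|_*$ norm and its inner product with $w$ tend to zero, and its squared length concentrates. Because $|z|$ is bounded, all but $o(d)$ of the $p_i^\pm$ equal $h(F)+o(1)$. Using $e^{-2x}\sin^22\rho=4F(e^{-x}-F)$, the squared length of the noise is
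$$
\frac{\operatorname{rank}P_\ell}{2N_\ell\,\kappa(F)(e^{-x}-F)}+o_P(1)=\frac{\omega_\ell}{\Delta_\ell}+o_P(1).
$$
After Step 4, the squared error in block $\ell$ therefore tends to
$$
\Big(\frac{\xi_\ell}{\xi_\ell+\Delta_\ell}\Big)^2\frac{\omega_\ell}{\xi_\ell}+\Big(\frac{\Delta_\ell}{\xi_\ell+\Delta_\ell}\Big)^2\frac{\omega_\ell}{\Delta_\ell}=\frac{\omega_\ell}{\xi_\ell+\Delta_\ell}.
$$
This completes the induction. The fallback output has vanishing probability, and the loss is bounded, so its mean converges too.

The recursion for $\xi$ is continuous in $\delta$ and reproduces the input chain at $\delta=0$. This proves the risk bound for finite $T$. The case $T=\infty$ follows from Proposition 3.3. ∎

**Remark 4.3 (Why the probes are paired).** The full-state estimator of [1] uses one direct-readout probe per direction, at $\rho=\pi/4$. In our limit almost every success probability tends to $e^{-R^2}/2$, and the estimator reads this common deficit as a negative displacement in every coordinate. After radial projection, its output is $-Rd^{-1/2}\sum_iv_i+o_P(1)$. Its squared error then tends to $2R^2$, twice that of ignoring the data. Pairing cancels the deficit. This is consistent with [1], whose analysis is local at fixed $d$.

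## 5. A Lower Bound for All Protocols

It remains to show that no other probes or estimators do better. For a probe $\phi$, a point $b\in\Omega$, and a centre $\mu$, define the reduced gradient
$$
g(\phi,b,\mu)=\nabla a(b)+a(b)\,(b-\mu)\in\mathbb C^d .
$$
The added term removes the part of the gradient that comes from the factor $e^{-|b-\mu|^2/2}$. For the probe $\phi=\psi(\mu)$, with $\mu\in\Omega$, the reduced gradient is $o(1)$. We first bound $g$, and then show that it controls the estimation error.

### 5.1. Effective centres of a batch

An arbitrary batch need not be built around any centre. The following deterministic lemma supplies a bounded list of candidates.

**Lemma 5.1 (A short list of centres).** *For every $\eta>0$ there is $N$ such that the following holds for all large $d$. Every finite family of probes $(\phi_t)_{t\in I}$ has a list of at most $N$ points of $\Omega$ with this property: for each $b\in\Omega$, some $\mu$ in the list satisfies*
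$$
\sum_{t\in I}\Big(|g(\phi_t,b,\mu)|^2+F_t(b)-e^{-|b-\mu|^2}\Big)_+\le\eta|I|,\tag{5.1}
$$
*where $F_t(b)=|\langle\phi_t,\psi(b)\rangle|^2$.*

*Proof.* Select points of $\Omega$ one at a time. At each step, let the list consist of the barycentres of all nonempty subsets of the selected points. If some $b\in\Omega$ violates (5.1) for every member of the list, select it. It suffices to bound the number of steps.

Fix a large integer $m$, and colour each pair of selected points by $\lfloor m|b-b'|^2\rfloor$. There are at most $4R^2m+1$ colours. By Ramsey's theorem, after a number of steps depending only on $m$ and $R$, there are $2m$ selected points whose squared distances all lie in one interval $[2x,2x+1/m)$. Let $\mu$ be the barycentre of the earliest $m$ of them, and call the others $b^1,\dots,b^m$. Each $b^i$ violates (5.1) with this $\mu$. Writing inner products in terms of distances shows that $w^i=b^i-\mu$ satisfy
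$$
w^i\cdot w^j=x\delta_{ij}+O(1/m).
$$
In particular, their Gram matrix has norm at most $C$. All constants in this proof are independent of $m$.

Define linear maps
$$
S_i(s,v)=(s+w^i\cdot v)\,\psi(b^i)+\partial_v\psi(b^i).
$$
For any probe, $\|S_i^*\phi\|^2=F(b^i)+|g(\phi,b^i,\mu)|^2$. For bounded real arguments, Assumption 2.1(b) gives
$$
\langle S_i(s,v),S_j(s',v')\rangle=k_0(b^i,b^j)\{(s+v\cdot w^j)(s'+v'\cdot w^i)+v\cdot v'\}+o(1).
$$
Let $\mathcal S\subseteq\{1,\dots,m\}$. The block Gram matrix of $(S_i)_{i\in\mathcal S}$ is real, so its norm can be computed on real vectors with $\sum_{i\in\mathcal S}(s_i^2+|v_i|^2)=1$. Replacing every $k_0(b^i,b^j)$ by $e^{-x}$ changes the quadratic form by at most $C$, because the diagonal factors change by at most $1$ and the others by at most $1/m$. What remains is $e^{-x}$ times
$$
\Big(\sum_i s_i\Big)^2+\Big|\sum_i v_i\Big|^2+2\Big(\sum_i v_i\Big)\cdot\Big(\sum_j s_jw^j\Big)+\sum_{i,j}(v_i\cdot w^j)(v_j\cdot w^i).
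$$
The first two terms total at most $|\mathcal S|$. The third is at most $C\sqrt m$. The fourth is at most $\sum_{i,j}(v_i\cdot w^j)^2\le C$. Hence, for large $d$ and every probe,
$$
\sum_{i\in\mathcal S}\|S_i^*\phi\|^2\le|\mathcal S|e^{-x}+C\sqrt m .
$$
Take $\mathcal S$ to be the set of $i$ with $\|S_i^*\phi\|^2>e^{-|w^i|^2}$. Since $|w^i|^2=x+O(1/m)$, we obtain
$$
\sum_{i\le m}\big(\|S_i^*\phi\|^2-e^{-|w^i|^2}\big)_+\le C\sqrt m .
$$
Summing over the probes $\phi_t$ gives $m\eta<C\sqrt m$, which is false for large $m$. ∎

By (2.5), the lemma bounds the average of $\kappa(F_t)|g(\phi_t,b,\mu)|^2$ by $\nu(|b-\mu|^2)$, up to a small error, whenever the fidelities stay away from one.

### 5.2. An information bound that holds with high probability

Conditioning on the seed reduces the lower bound to deterministic protocols, so we consider only those. Let $\phi_t$, $a_t$, and $F_t$ be the probe, amplitude, and fidelity of shot $t$. For $c\in(0,1)$, define the event
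$$
\mathcal G_c=\{b\in\Omega,\ F_t\le1-c\text{ for all }t\le B\}.
$$

**Lemma 5.2 (No probe is nearly perfect).** *If $c\le1/12$ and $8c<R^2$, then every sequence of protocols satisfies*
$$
\liminf\mathbb P(\mathcal G_c)\ge1-\frac{C}{\log(R^2/8c)},
$$
*with $C$ independent of $c$.*

*Proof.* Compose $\psi$ with the nearest-point projection onto $\Omega$. This changes the joint law by $o(1)$ in total variation and makes the model $C$-Lipschitz. The square root of each outcome probability has the form $\|E^{1/2}\psi(b)\|$ with $0\preceq E\preceq I$, so it is also $C$-Lipschitz.

Let $p(X\mid b)$ be the likelihood of all outcomes. Induction on the shots gives
$$
\sum_X\big|\nabla\sqrt{p(X\mid b)}\big|^2\le CB
$$
almost everywhere. The cross terms vanish because the two outcome probabilities sum to one.

The prior is a coordinate projection of the uniform measure on the sphere of radius $R$ in $\mathbb R^{d+2}$. It therefore satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le(2R^2/d)\,\mathbb E|\nabla f|^2$ [18]. As in [9], summing this inequality over $X$ bounds the mutual information: $I(b;X)\le CB/d\le Cd$.

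Two states with fidelity above $1-c$ to one probe have overlap at least $1-2c$ in modulus. For parameters in $\Omega$ and large $d$, this forces $k_0\ge1-3c$, and hence $|b-b'|^2\le8c$. If $b$ and $X$ were independent, the event $\mathcal E=\{b\in\Omega,\ \max_tF_t>1-c\}$ would thus have probability at most $B(8c/R^2)^{d/2}$. Data processing gives
$$
\mathbb P(\mathcal E)\Big\{\frac d2\log\frac{R^2}{8c}-\log B\Big\}\le I(b;X)+\log2,
$$
which proves the claim. ∎

The next step predicts an outcome from a slightly blurred copy of $b$. One extra scalar lets the prediction correct for the change in distance to $\mu$. Its error then involves only the reduced gradient.

Fix $c\in(0,1)$, $\epsilon\in(0,1/2)$, and $K>0$. Let $P$ be one of the $P_\ell$, let $m$ be its rank, and set
$$
\sigma=\sqrt K/d,\qquad Z\sim N(0,P),\qquad\Gamma=\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon].
$$
For $y\in\mathbb R^d$ and $\zeta\in\Gamma$, put
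$$
\hat a=(1+\sigma^2m/2+\sigma\zeta)\,\langle\phi,\psi(y)\rangle .
$$
Let $r$ be $|\hat a|$ clipped to $[\epsilon\sigma,\sqrt{1-c}]$. The predicted success probability is $q(\phi,y,\zeta)=h(r^2)$. We score it by the Rényi divergence between Bernoulli laws,
$$
D(p\|q)=\epsilon^{-1}\log\{p^{1+\epsilon}q^{-\epsilon}+(1-p)^{1+\epsilon}(1-q)^{-\epsilon}\}.
$$

**Lemma 5.3 (Prediction from a blurred parameter).** *Let $b\in\Omega$ and $|\mu|\le R$, and let $\phi$ have $F=|a(b)|^2\le1-c$. Let $\zeta$ be a point of $\Gamma$ nearest to $(b-\mu)\cdot Z$, and write $g=g(\phi,b,\mu)$. For all large $d$, uniformly in $b,\mu,\phi$,*
$$
\mathbb E_Z\,D\big(h(F)\,\|\,q(\phi,b+\sigma Z,\zeta)\big)\le\frac{\sigma^2}2\Big(\kappa(F)|Pg|^2+C\epsilon+\frac C{\epsilon^2}\mathbf 1\{\epsilon\sigma<|a|<\epsilon^{-2}\sigma\}\Big).
$$
*The constant $C$ may depend on $c$, but not on $\epsilon$ or $K$.*

*Proof.* We first show that, uniformly on $\Omega$,
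$$
\mathbb E\,\partial_Z^2\psi(b)=-m\psi(b)+o(d).\tag{5.2}
$$
Fix a small $t>0$. Expanding the squared norm with an independent copy of $Z$, and applying Assumption 2.1(b), gives
$$
\big\|\mathbb E\,\psi(b+tZ/\sqrt m)-e^{-t^2/2}\psi(b)\big\|^2\to e^{-t^2}-2e^{-t^2}+e^{-t^2}=0 .
$$
By Taylor's theorem, the same expectation equals $\psi(b)+\frac{t^2}{2m}\mathbb E\,\partial_Z^2\psi(b)+O(t^3)+o(1)$. Comparing the two expressions and letting $t\to0$ proves (5.2). Here and below, the perturbed point leaves the smooth domain with probability smaller than any power of $1/d$.

The quadratic form $\partial_Z^2a$ has a matrix of bounded operator norm. Its fluctuations are therefore $O(\sqrt d)$ in every fixed $L^p$. The cubic Taylor remainder for the step $\sigma Z$ is $O(d^{-3/2})$. Hence, in every fixed $L^p$,
$$
a(b+\sigma Z)=(1-\sigma^2m/2)\,a+\sigma\nabla a\cdot Z+o(\sigma).
$$
It follows that $\hat a=a+\sigma(\nabla a\cdot Z+a\zeta)+o(\sigma)$. Rounding to $\Gamma$ causes an $L^p$ error $O(\epsilon)$. Thus the variable $U=|\hat a-a|/\sigma+\epsilon$ satisfies, for large $d$,
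$$
\big|r-|a|\big|\le\sigma U,\qquad\mathbb EU^2\le|Pg|^2+C\epsilon,\qquad\mathbb EU^p\le C_p .\tag{5.3}
$$

Next consider Bernoulli laws $p,q$, and let $\Lambda\ge1$ be their largest likelihood ratio. The function
$$
\varphi(z)=\{z^{1+\epsilon}-1-(1+\epsilon)(z-1)\}/\epsilon
$$
has $\varphi''(z)\le(1+\epsilon)\Lambda z^{-3/2}$ on $(0,\Lambda]$. Integrating twice from $1$ gives $\varphi(z)\le2(1+\epsilon)\Lambda(1-\sqrt z)^2$. Since $\log u\le u-1$, the divergence is at most the $q$-mean of $\varphi$ evaluated at the likelihood ratio. Therefore
$$
D(p\|q)\le2(1+\epsilon)\Lambda\,(\arcsin\sqrt p-\arcsin\sqrt q)^2 .
$$
The map $r\mapsto\arcsin\sqrt{h(r^2)}$ is $C^2$ on $[0,\sqrt{1-c}]$, with derivative $\sqrt{\kappa(r^2)}/2$. Because $h(F)/F$ is nonincreasing, we also have $\Lambda\le(1+C\sigma U)\max(1,|a|/r)^2$. Using $r\ge\epsilon\sigma$ and the moments in (5.3) to absorb terms with an extra factor $\sigma$, we obtain
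$$
\mathbb E_ZD\le\tfrac12(1+\epsilon)\kappa(F)\sigma^2\,\mathbb E\big[\max(1,|a|/r)^2U^2\big]+o(\sigma^2).
$$

There are three cases.

- If $|a|\le\epsilon\sigma$, the maximum equals one.
- If $|a|\ge\epsilon^{-2}\sigma$, the maximum is at most $1+\sigma U/r\le1+2\epsilon U^2$. To see this when $U\le\epsilon^{-2}/2$, use $r\ge\epsilon^{-2}\sigma/2$ and $U\ge\epsilon$. For larger $U$, use $r\ge\epsilon\sigma$.
- In the remaining case, the maximum is at most $1+U/\epsilon$.

In each case (5.3) gives the stated bound. ∎

We now combine these predictions. Let $0=n_0\le\dots\le n_J\le B$ be stopping times of the outcome sequence, with $J\ge0$ fixed. Let $\mu_0,\dots,\mu_{J-1}$ be points of the prior ball, which may depend on $b$ and on all $B$ outcomes. For $n_j<t\le n_{j+1}$, put $g_t=g(\phi_t,b,\mu_j)$. On $\mathcal G_c$, define the accumulated precision
$$
\hat\tau_\ell=\alpha+\frac1{\omega_\ell d^2}\sum_{t\le n_J}\kappa(F_t)\,|P_\ell g_t|^2 .\tag{5.4}
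$$
Each summand is bounded by a constant depending on $c$, so $\hat\tau_\ell$ is bounded.

**Proposition 5.4 (Accumulated precision limits the error).** *For fixed $c\in(0,1)$ and $\delta>0$, every block $\ell$, and every estimator $\hat b$ based on the first $n_J$ outcomes,*
$$
\mathbb P\Big(\mathcal G_c\ \text{ and }\ |P_\ell(\hat b-b)|^2\le\frac{\omega_\ell}{\hat\tau_\ell+2\delta}\Big)\to0 .
$$

*Proof.* Drop the index $\ell$ and suppose that the claim fails. Divide the bounded range of $\hat\tau$ into intervals of length $\delta$. Along a subsequence, there are constants $u,\gamma>0$ and events $\mathcal A\subseteq\mathcal G_c$ with $\mathbb P(\mathcal A)\ge\gamma$ on which
$$
\hat\tau\le u,\qquad|P(\hat b-b)|^2\le\omega/(u+\delta).
$$
Write $\widetilde{\mathbb E}$ for expectation conditional on $\mathcal A$. Constants below may depend on $c$, $J$, and $\gamma$, but not on $\epsilon$ or $K$.

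*Choice of scale.* Fix a small $\epsilon$. For $K=\epsilon^{-6i}$ with $1\le i\le\lceil\epsilon^{-3}\rceil$, the windows $(\epsilon\sigma,\epsilon^{-2}\sigma)$ are disjoint. Along a further subsequence, one fixed $K\ge\epsilon^{-6}$ therefore satisfies
$$
\widetilde{\mathbb E}\,\#\{t:\epsilon\sigma<|a_t|<\epsilon^{-2}\sigma\}\le\epsilon^3B.\tag{5.5}
$$
Let $X$ be the first $n_J$ outcomes. Let $Y=b+\sigma Z$, with $Z$ independent of the experiment. The vector $Z$ remains independent after conditioning on $\mathcal A$. We bound
$$
\mathsf D=\mathsf H(Y,X)-\mathsf H(b,X)
$$
in two ways. Here $\mathsf H$ is entropy under the conditioned law, relative to Lebesgue measure times counting measure. Both entropies are finite, since the densities are bounded and have finite second moments.

*Lower bound.* Condition on $X$ and on $(I-P)b=(I-P)Y$. Then $Pb$ lies in a ball of squared radius $\omega/(u+\delta)$. Its entropy power $e^{2\mathsf H/m}/(2\pi e)$ is thus at most $\omega/\{m(u+\delta)\}$. By the entropy power inequality [10], adding $\sigma Z$ increases the entropy power by at least $\sigma^2$. Averaging gives
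$$
\mathsf D\ge\frac m2\log\Big(1+\frac{\sigma^2m(u+\delta)}\omega\Big)=\frac{K\omega(u+\delta)}2+o(1).\tag{5.6}
$$

*Upper bound.* For $\zeta\in\Gamma^J$, let $q_\zeta(X\mid y)$ be the law of the outcomes when each shot $t\in(n_j,n_{j+1}]$ succeeds with probability $q(\phi_t,y,\zeta_j)$. Let $\zeta^*_j$ be a grid point nearest to $(b-\mu_j)\cdot Z$. Let $f_0$ be the prior density, and let $f_1$ be the probability density proportional to
$$
\exp\{-\alpha d\,(|y|^2-R^2-\sigma^2m)_+\}.
$$
The conditioned density of $(b,X)$ is at most $f_0(b)\,p(X\mid b)/\gamma$, which bounds $\mathsf H(b,X)$ from below. The entropy $\mathsf H(Y,X)$ is at most the cross-entropy against $f_1(y)|\Gamma|^{-J}\sum_\zeta q_\zeta(X\mid y)$. Keeping only the term $\zeta^*$ in this sum gives
$$
\mathsf D\le\widetilde{\mathbb E}\log\frac{f_0(b)}{f_1(Y)}+\widetilde{\mathbb E}\log\frac{p(X\mid b)}{q_{\zeta^*}(X\mid Y)}+\log\frac{|\Gamma|^J}\gamma .\tag{5.7}
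$$

The normalizing constant of $f_1$, divided by the volume of the prior ball, equals
$$
\int_0^\infty e^{-s}(1+\alpha\sigma^2m+s/d)^{d/2}ds\le2e^{\alpha\sigma^2md/2}.
$$
Also, $\widetilde{\mathbb E}(|Y|^2-R^2-\sigma^2m)_+\le2\sigma R+\sigma^2\sqrt{2m}$. The first term of (5.7) is therefore at most
$$
K\omega\alpha/2+2\sqrt K/R+\log2+o(1).
$$

For the second term, let $D_{t,\zeta}$ be the divergence $D$ between the true and predicted laws of shot $t$. For each fixed $\zeta$, the variable
$$
W_\zeta=\Big(\frac{p(X\mid b)}{q_\zeta(X\mid Y)}\Big)^{\epsilon}\exp\Big(-\epsilon\sum_{t\le n_J}D_{t,\zeta}\Big)
$$
is a stopped martingale given $(b,Z)$, and it has mean one under the original law. Hence $\widetilde{\mathbb E}W_{\zeta^*}\le|\Gamma|^J/\gamma$. Jensen's inequality, Lemma 5.3, and (5.5) bound the second term by
$$
\widetilde{\mathbb E}\sum_{t\le n_J}D_{t,\zeta^*}+\frac1\epsilon\log\frac{|\Gamma|^J}\gamma\le\frac{K\omega(u-\alpha)}2+C\epsilon K+\frac C\epsilon\log\frac1\epsilon .
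$$

Since $K\ge\epsilon^{-6}$, these estimates give $\mathsf D\le K\omega u/2+C\epsilon K+o(1)$. This contradicts (5.6) once $C\epsilon<\omega\delta/2$. ∎

### 5.3. The exact risk

The effective centres of a batch are themselves estimators. Proposition 5.4 keeps them away from the truth, and Lemma 5.1 then limits the precision that the batch can add.

**Theorem 5.5 (Exact risk and strong converse).** *Let the family satisfy Assumption 2.1, with the prior and task of Subsection 2.1 and the affine readout of Subsection 2.3. Let $B/d^2\to\beta\in(0,\infty)$, and fix $T\in\{0,1,\dots,\infty\}$. Then*
$$
\mathfrak R_T\to\Psi_T(\beta).
$$
*Moreover, for every $\delta>0$ and every sequence of protocols with $T$ feedback rounds, every estimator satisfies*
$$
\mathbb P\{\mathcal L(\hat b,b)\le\Psi_T(\beta)-\delta\}\to0 .
$$

*Proof.* By Proposition 4.2, only the second statement needs proof. Fix $c$ and $\eta$, and work on $\mathcal G_c$. Constants may depend on $c$ but not on $\eta$.

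First let $T$ be finite. Batch $j$ consists of the shots $n_j<t\le n_{j+1}$, and we put $\beta_j=(n_{j+1}-n_j)/d^2$. Lemma 5.1 gives a list for this batch that is determined by the first $n_j$ outcomes. Let $\mu_j$ be its first member satisfying (5.1) for the true $b$. Let $\tau^j$ be the precision (5.4) accumulated up to time $n_j$. These random profiles form a bounded increasing chain starting at $\alpha\mathbf 1$.

Apply Proposition 5.4 to each block and to each of the at most $N$ list members. This gives
$$
|b-\mu_j|^2\ge x(\tau^j)-o_P(1).\tag{5.8}
$$
By (5.1), (2.5), and the continuity and monotonicity of $\nu$,
$$
\bar\tau^{\,j+1}-\bar\tau^{\,j}=\frac1{d^2}\sum_{n_j<t\le n_{j+1}}\kappa(F_t)|g_t|^2\le\beta_j\{\nu(x(\tau^j))+C\eta+o_P(1)\}.\tag{5.9}
$$
Divide by $\nu(x(\tau^j))\ge\nu(R^2)$ and sum over $j$. The final profile satisfies
$$
\mathcal C_T(\tau^{T+1})\le\beta+C\eta+o_P(1).
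$$
Applying Proposition 5.4 to $\hat b$ now shows that, on $\mathcal G_c$ and outside an event of vanishing probability,
$$
\mathcal L(\hat b,b)\ge\sum_\ell\frac{\omega_\ell\lambda_\ell}{\tau_\ell^{T+1}}-\frac\delta2\ge\Psi_T(\beta+2C\eta)-\frac\delta2 .
$$
By right-continuity, the right side exceeds $\Psi_T(\beta)-\delta$ for small $\eta$. Letting $c\to0$ and using Lemma 5.2 completes this case.

For $T=\infty$, cut the shots at $n_j=\lfloor jB/J\rfloor$. The list for segment $j$ is now determined by the first $n_{j+1}$ outcomes, so (5.8) holds with $\tau^{j+1}$ in place of $\tau^j$. Consecutive profiles differ by at most $C/J$. For large fixed $J$, uniform continuity of $\nu$ restores (5.9). Since $\mathcal C_\infty\le\mathcal C_{J-1}$, the rest of the argument is unchanged. ∎

## 6. Consequences for Task-Directed Design

Theorem 5.5 reduces comparisons between optimal protocols to calculations with (3.2). We use it to price feedback, to decide when null directions should be measured, and to solve the full-state case.

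### 6.1. The largest gain from feedback

**Corollary 6.1 (Value of feedback).** *Let $\Phi=\nu(0)/\nu(R^2)$. Then*
$$
\Psi_0(\Phi\beta)\le\Psi_\infty(\beta)\le\Psi_0(\beta).
$$
*If some $\lambda_\ell>0$, then $\Psi_0(\beta)/\Psi_1(\beta)\to\Phi$ as $\beta\to\infty$, and $\Phi$ cannot be replaced by a smaller constant. Direct readout has $\Phi=e^{R^2}$, and the swap test has $\Phi=(1-\sqrt{1-e^{-2R^2}})^{-1}$.*

*Proof.* The inequalities follow from $\mathcal C_0/\Phi\le\mathcal C_\infty\le\mathcal C_0$. Put $S=\sum_\ell\omega_\ell\sqrt{\lambda_\ell}$. Cauchy–Schwarz gives $\sum_\ell\omega_\ell\lambda_\ell/\tau_\ell\ge S^2/\bar\tau$, so
$$
\Psi_0(\beta)\ge\frac{S^2}{\alpha+\nu(R^2)\beta},\qquad\Psi_1(\beta)\ge\frac{S^2}{\alpha+\nu(0)\beta}.
$$
Both bounds are attained asymptotically by $\tau_\ell=\sqrt\beta+s\sqrt{\lambda_\ell}$, with $s$ chosen to exhaust the budget. For $T=1$, use the intermediate profile $\sqrt\beta\,\mathbf 1$. The remaining claims follow from these two asymptotics. ∎

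At $R=0.16$, the largest radius tested in [1], a fixed direct-readout batch with $2.6\%$ more copies therefore matches every adaptive protocol in the limit. The swap test is more sensitive. For small $R$ its factor is $1+\sqrt2R+O(R^2)$, compared with $1+R^2+O(R^4)$ for direct readout.

### 6.2. When task-null directions should be measured

Consider the loss $|P(\hat b-b)|^2$, where $P$ is a projector with $\operatorname{rank}P/d\to\omega\in(0,1)$. The optimal fixed allocation assigns no shots to $\ker P$. With feedback, such shots can increase the value of all later ones.

**Corollary 6.2 (Threshold for measuring null directions).** *Assume direct readout, $T=\infty$, and $R^2\le2$, and put*
$$
\beta_c=\frac{e^{R^2}}{4R^4}.
$$
*Let $s$ be the precision of the null block in an optimal profile for (3.2). If $\beta\le\beta_c$, then $s=\alpha$, so the null block receives no shots. If $\beta>\beta_c$, then $s$ is the unique solution in $(\alpha,\infty)$ of*
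$$
s^2e^{1/s}+\int_\alpha^se^{1/u}du=4\beta .\tag{6.1}
$$
*Neither the threshold nor $s$ depends on $\omega$.*

*Proof.* Let $\tau_1>\alpha$ be the optimal precision of the task block. No null precision can make the cost smaller than $\beta$, since by continuity $\tau_1$ could then be increased. So $s$ minimizes the cost at fixed $\tau_1$, and that cost equals $\beta$. By (3.3), $s\le\tau_1$. On this range,
$$
4\mathcal C_\infty=\int_\alpha^se^{1/u}du+\mathcal J,\qquad\mathcal J=\omega e^{(1-\omega)/s}\int_s^{\tau_1}e^{\omega/u}du .
$$
Differentiation gives
$$
4\,\partial_s\mathcal C_\infty=(1-\omega)s^{-2}(s^2e^{1/s}-\mathcal J).
$$
This is positive at $s=\tau_1$, so the minimizer is smaller than $\tau_1$. If it equals $\alpha$, then $\mathcal J=4\beta$ and the derivative is nonnegative, which means $\beta\le\beta_c$. Otherwise the derivative vanishes, which gives (6.1). Since $\alpha\ge1/2$, the left side of (6.1) increases strictly from $4\beta_c$ on $[\alpha,\infty)$. This case therefore requires $\beta>\beta_c$, and the solution is unique. ∎

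For large $\beta$, equation (6.1) gives $s\sim2\sqrt\beta$. The optimal allocation then spends asymptotically $(1-\omega)d\sqrt B/2$ shots on directions that do not appear in the loss.

### 6.3. The full-state case

For $L=1$, a profile is a single number, and its cost is the rescaled number of copies needed to reach a given error.

**Corollary 6.3 (Sharp copy thresholds).** *Assume direct readout and the loss $|\hat b-b|^2$. For $0<\varepsilon<R^2$, let*
$$
\beta_T^\star=\frac14\min_{R^2=x_0\ge\dots\ge x_{T+1}=\varepsilon}\ \sum_{j=0}^Te^{x_j}\Big(\frac1{x_{j+1}}-\frac1{x_j}\Big),\qquad
\beta_\infty^\star=\frac14\int_\varepsilon^{R^2}\frac{e^x}{x^2}\,dx .
$$
*With $T\le\infty$ feedback rounds, the largest achievable probability of $|\hat b-b|^2\le\varepsilon$ tends to one if $\beta>\beta_T^\star$, and to zero if $\beta<\beta_T^\star$. The least expected infidelity, over output states inside or outside the family, tends to $1-e^{-\Psi_T(\beta)}$.*

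*Proof.* We have $\beta_T^\star=\mathcal C_T(1/\varepsilon)$, and $\mathcal C_T$ is continuous and increasing when $L=1$. The thresholds follow from Proposition 4.2 and Theorem 5.5.

The estimate of Algorithm 4.1 has $\|\hat b\|_*\to0$ in probability. By Assumption 2.1, the state $\psi(\hat b)$ therefore has fidelity $e^{-|\hat b-b|^2}+o_P(1)$ with the truth. Conversely, by linearity it suffices to consider pure outputs. Apply Lemma 5.1 to the output state as a single probe. For $b\in\Omega$, its fidelity is at most $e^{-|b-\mu|^2}+\eta$ for one of boundedly many estimators $\mu$. Theorem 5.5 applies to each of them, and $\eta$ is arbitrary. ∎

**Remark 6.4 (Scope).** These results are limits as $d\to\infty$ with $R$ and $\beta$ fixed. The proof gives no useful convergence rate, so it makes no prediction for the six-qubit experiments of [1]. It does not cover tasks of bounded rank, families with genuinely complex overlaps, or chains whose gap or metric degenerates. The upper bound uses up to $2d$ settings per batch, and we do not claim that this number is minimal.

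## References

[1] G. Hay and N. Sharon, *Task-directed spectral design for local quantum tomography*, arXiv:2610.33723, 2026.

[2] C. Ferrie, *Self-guided quantum tomography*, Phys. Rev. Lett. 113 (2014), 190404.

[3] C. Granade, C. Ferrie, and S. T. Flammia, *Practical adaptive quantum tomography*, New J. Phys. 19 (2017), 113017.

[4] J. Lumbreras, M. Terekhov, and M. Tomamichel, *Learning pure quantum states (almost) without regret*, arXiv:2406.18370, 2024.

[5] J. Lumbreras and M. Tomamichel, *Learning pure quantum states in any dimension (almost) without regret*, arXiv:2605.09019, 2026.

[6] T. Lattimore and B. Hao, *Bandit phase retrieval*, arXiv:2106.01660, 2021.

[7] R. D. Gill and S. Massar, *State estimation for large ensembles*, Phys. Rev. A 61 (2000), 042312.

[8] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli 1 (1995), 59–79.

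[9] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, *A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors*, arXiv:1902.08582, 2019.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006, Chapter 17.

[11] H. Tyagi and S. Watanabe, *Strong converse using change of measure arguments*, IEEE Trans. Inform. Theory 66 (2020), 689–703.

[12] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576, 2018.

[13] J. Kahn and M. Guţă, *Local asymptotic normality for finite dimensional quantum systems*, Comm. Math. Phys. 289 (2009), 597–652.

[14] M. B. Hastings and X.-G. Wen, *Quasiadiabatic continuation of quantum states: the stability of topological ground-state degeneracy and emergent gauge invariance*, Phys. Rev. B 72 (2005), 045141.

[15] B. Nachtergaele and R. Sims, *Lieb–Robinson bounds and the exponential clustering theorem*, Comm. Math. Phys. 265 (2006), 119–130.

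[16] M. B. Hastings and T. Koma, *Spectral gap and exponential decay of correlations*, Comm. Math. Phys. 265 (2006), 781–804.

[17] D. A. Yarotsky, *Uniqueness of the ground state in weak perturbations of non-interacting gapped quantum lattice systems*, J. Stat. Phys. 118 (2005), 119–144.

[18] D. Bakry and M. Émery, *Diffusions hypercontractives*, in Séminaire de Probabilités XIX, Springer, 1985, 177–206.
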